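# The Price of Reducing Roommate to Marriage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a question of Gusfield and Irving: can the stable roommates problem be reduced to the stable marriage problem? Iwama and Miyazaki gave a polynomial-time reduction for instances with one "prohibited pair" of rotations, under which a roommate matching may be represented twice. We have three results. First, every solvable instance with $n$ persons and $k$ minimal prohibited pairs reduces in time $2^k n^{O(1)}$ to a marriage instance with incomplete lists, by a correspondence that is one-to-one and preserves costs. Second, unless P = NP, no polynomial-time one-to-one reduction works for all solvable instances. This remains true if each roommate matching may be represented up to $2^{n/(\log\log n)^c}$ times, for an absolute constant $c$, whereas $2^{O(n)}$ times is achievable. Third, with no complexity assumption, cost-preserving reductions need $2^k-1$ rotations in the worst case, and $2^{\Omega(n)}$ rotations in terms of $n$.

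## 1 Introduction

Gale and Shapley [10] introduced the stable marriage and stable roommates problems, and Irving [17] showed that the latter, like the former, can be solved efficiently. Their solution sets are rather different. Stable marriages correspond to the closed subsets of a rotation POSET [18], while stable roommate matchings can express any 2-SAT instance [9, 5]. Gusfield and Irving [15] asked whether a roommate instance can nevertheless be transformed efficiently into a marriage instance with corresponding stable matchings.

Iwama and Miyazaki [19] attacked this question directly, aiming at a one-to-one correspondence. They describe the roommate matchings as those closed subsets of a POSET that avoid certain *prohibited pairs*. For a single prohibited pair, they obtain a marriage instance in polynomial time by "serializing" two POSETs, although some matchings are then represented twice. They suggest that serialization extends to more pairs at exponential cost. The general problem is left open.

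Several other results bear on it. Cheng and Rosenbaum [6] cover the stable roommate matchings by at most $3^k$ overlapping distributive lattices, where $k$ plays the role of the number of prohibited pairs, and find an optimal matching in time $2^{O(k)}n^{O(1)}$. Finding an optimal roommate matching is NP-hard in general [9], but this excludes only reductions that translate costs. Chebolu, Goldberg and Martin showed that approximate counting is NP-hard for roommates [4] and is equivalent, for marriage, to counting independent sets in bipartite graphs (#BIS) [3]. This is evidence against a one-to-one reduction, but it rests on the conjecture that #BIS is not NP-hard to approximate. Recently Narang [23] separated bipartite from general regular graphs for coarse weighted counting, and Liu and Yin [22] approximated #BIS in time $\exp(\widetilde O(n^{1/3}))$. Neither result excludes reductions of arbitrary polynomial size.

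Our first objective is to complete the serialization approach. We obtain an exactly one-to-one reduction for every solvable instance in time $2^kn^{O(1)}$, where $k$ refers to the best way of halving the rotation POSET, which need not be supplied (Theorem 3). The reduction also translates every cost function.

The second and main objective is to answer the one-to-one form of the question. No polynomial-time reduction exists unless P = NP (Theorem 5), even if the correspondence itself need not be computable. The idea is to look at the *logarithm* of the number of stable matchings. For marriage, the width of the rotation POSET approximates it, while for roommates it is as hard to approximate as the size of a maximum independent set. A sharper estimate extends the result to correspondences that are almost exponentially many-to-one (Theorem 8).

The third objective is an unconditional bound. Among cost-preserving reductions, the factor $2^k$ is optimal, and size $2^{\Omega(n)}$ is necessary (Theorem 11). Superpolynomial bounds of this kind can be derived from extension complexity [2], but the bounds of that theory known to us have the weaker forms $1.5^k$ [20] and $2^{\Omega(n/\log n)}$ [12].

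Sec. 2 collects definitions and known structure. The reduction is given in Sec. 3 and the lower bounds in Sec. 4.

## 2 Preliminaries

### 2.1 Problem Definitions

A *roommate instance* has an even number $n$ of persons, each of whom strictly ranks all the others. In a *marriage instance*, each man strictly ranks some of the women and vice versa, so lists may be incomplete. A matching is *stable* if no two mutually acceptable persons both prefer each other to their current situation. Let $Z(I)$ be the number of stable matchings of an instance $I$. Since a marriage instance always has one, we consider only *solvable* roommate instances, those with $Z(I)\ge1$.

A *simulation* of a roommate instance $I$ is a marriage instance $J$ with a map $\delta$ from the stable matchings of $J$ onto those of $I$. It is *one-to-one* if $\delta$ is a bijection.

A cost function assigns a real number to each pair of persons, and the cost of a matching is the sum over its pairs. A simulation is *cost-preserving* if for every cost function $c$ on $I$ there are a cost function $c'$ on $J$ and a constant $c_0$ such that $c(\delta(M))=c_0+c'(M)$ for all stable matchings $M$ of $J$.

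All algorithms are deterministic, and $\log$ has base 2.

### 2.2 Structure of Stable Matchings

We use the following facts about a marriage instance [15, 18]. All stable matchings match the same persons. If a couple belongs to one stable matching but not to another, then one spouse prefers the first and the other prefers the second. The *rotation POSET* can be computed in polynomial time. A subset $S$ of it is *closed* if it contains all predecessors of its members. There is a lattice isomorphism $S\mapsto M_S$ from the closed subsets to the stable matchings, larger sets being better for the women. The incidence vector of $M_S$ is that of $M_\emptyset$ plus one fixed vector for each rotation in $S$.

For a solvable roommate instance $I$, let $\widehat I$ be the marriage instance with a man copy and a woman copy of each person, both inheriting that person's list. Let $P$ be its rotation POSET, which has at most $n(n-1)/2$ elements. Exchanging the sexes and reversing a rotation $R$ gives its *dual* $\overline R\neq R$, and duality reverses the order of $P$. The stable matchings of $I$ correspond to the symmetric stable matchings of $\widehat I$. These are the $M_S$ for which $S$ contains exactly one rotation of each dual pair ([7]; [19, Lemmas 1 and 2, Corollary 5]).

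The rotations with $R<\overline R$ form a closed set that lies in every such $S$. Removing them and their duals leaves the *irreducible* POSET $P'$. Call a subset of $P'$ a *transversal* if it contains exactly one rotation of each dual pair. Then the stable matchings of $I$ correspond one-to-one to the closed transversals of $P'$. Once a transversal $H$ is fixed, every transversal can be written uniquely as
$$\sigma(S)=S\cup\{\overline R: R\in H\setminus S\},\qquad S\subseteq H .$$

A *half* is a transversal that contains all successors of its members; the algorithm *HalfCut* of [19] returns one. Rotations $R_1,R_2$ of a half $H$ form a *prohibited pair* if $\overline{R_2}<R_1$. The pair is *minimal* if this relation is a *cover*, that is, if nothing in $P'$ lies strictly between its ends. The other pairs are consequences of minimal ones, and, as in the examples of [19], we do not count them. Let $k(I)$ be the least number of minimal prohibited pairs over all halves. The minimum crossing distance of [6] is defined in the same way on the POSET of nonsingular roommate rotations, with each pair counted twice.

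We also need to turn POSETs into instances. Such constructions are well known [18, 9, 5], and we prove the version that we use. A *square* consists of two men and two women placed alternately on a cycle, each having the next person as first choice and the previous person as last choice.

Let $Q$ be the POSET generated by an acyclic digraph. The instance $J(Q)$ has a square for each $q\in Q$, with an arbitrarily distinguished man $m_q$ and woman $w_q$. For each arc $q\to r$, the persons $m_r$ and $w_q$ list each other somewhere between their first and last choices. We call such a pair a *link*.

**Lemma 1.** *The stable matchings of $J(Q)$ are obtained by taking a closed $S\subseteq Q$ and giving first choices to the women of the squares in $S$ and to the men of the other squares. In particular, the rotation POSET of $J(Q)$ is $Q$. Appending further entries to the lists does not change the stable matchings.*

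*Proof.* Giving all men their first choices is stable and perfect, so all stable matchings are perfect. A perfect matching uses no link. Indeed, the men of a square with no incoming arc must take the two women of that square, after which we delete the square and repeat. Thus every square is in one of the two stated states. A pair inside a square never blocks, since one of its members has a first choice. The link of $q\to r$ blocks exactly when both members have their last choices, that is, when $r\in S$ and $q\notin S$.

After entries are appended, the old stable matchings remain stable. A new one would have to contain a new couple. Both spouses would then prefer an old stable matching, which is impossible. □

## 3 One-to-One Serialization

We begin with the half of [19, Sec. 4.2]. It has five rotations with $a<b<d$, $a<c<d$ and $b<e$, and the prohibited pair $\{c,e\}$. Seven closed subsets avoid this pair. The cases "$c$ is out" and "$e$ is out" overlap, which causes the duplicates in [19].

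Consider instead the cases "$c$ is out" and "$c$ is in." The first leaves the chain $a<b<e$, with four closed subsets. The second forces $a,c$ in and $e$ out, and leaves the chain $b<d$, with three. Put the two chains in series with one new element between them. The result has exactly seven closed subsets, and the new element tells us which case applies.

In general we must also find a good half. It is easier to search among all transversals. Say that a transversal *splits* a cover if it contains exactly one of its ends. Covers come in dual couples, and the two covers of a couple are split together.

**Lemma 2.** *A transversal that splits at most $k(I)$ couples of covers can be found in time $2^{k(I)}n^{O(1)}$.*

*Proof.* An optimal half is such a transversal, so it suffices to minimize the number of split couples. Fix any transversal $H_0$, and form a graph with a vertex for each dual pair of rotations. For each couple of covers, join the two vertices involved by an edge if $H_0$ splits it, and by a new path of length two otherwise.

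A transversal $H$ colors each dual pair according to whether $H$ agrees with $H_0$ on it. A couple is unsplit exactly when its edge or path can be properly colored. Otherwise it forces one monochromatic edge. The minimum number of split couples is therefore the minimum number $b$ of edges whose deletion makes the graph bipartite. Such edges, and hence the coloring, can be found in $2^b$ times polynomial time [14]. □

**Algorithm** *Serialize*

Input: Solvable roommate instance $I$

1. Compute $P'$ and a transversal $H$ as in Lemma 2. Give $H$ the order induced by $P'$.

2. Choose $K\subseteq H$ with $|K|\le k(I)$ such that every split cover has an end that is in $K$ or is the dual of a member of $K$.

3. For each $X\subseteq K$, do:

    (a) Impose $S\cap K=X$ on an unknown $S\subseteq H$. Each split cover $R<R'$ gives the condition "$R'\in\sigma(S)$ implies $R\in\sigma(S)$." One side is now fixed, so the condition is either true or forces one rotation of $H$ into or out of $S$.

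    (b) Let $A_X$ consist of the rotations forced in, including $X$, and their predecessors in $H$. Let $B_X$ consist of those forced out, including $K\setminus X$, and their successors in $H$.

    (c) If $A_X\cap B_X=\emptyset$, create a *block*: a fresh, possibly empty, copy of $H\setminus(A_X\cup B_X)$.

4. Let the blocks be $Q_1,\dots,Q_r$. With new elements $s_1,\dots,s_{r-1}$, form the POSET $Q$ given by $Q_1<s_1<Q_2<\dots<s_{r-1}<Q_r$. As arcs use the relations inside blocks, those between a block and its neighboring $s_i$, and $s_i\to s_{i+1}$.

5. Exit with $J(Q)$.

**Theorem 3.** *For every solvable roommate instance $I$, Serialize produces a one-to-one, cost-preserving simulation with incomplete lists and at most $2^{k(I)}n^2$ rotations. The instance, the map $\delta$ and its inverse are computable in time $2^{k(I)}n^{O(1)}$.*

*Proof.* An unsplit cover lies inside $H$ or is the dual of one that does. Hence $\sigma(S)$ is closed in $P'$ if and only if $S$ is closed in $H$ and the conditions of the split covers hold. Given $S\cap K=X$, this says that $S$ is closed in $H$, contains $A_X$ and avoids $B_X$.

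There is no such $S$ if $A_X$ meets $B_X$. Otherwise these sets are exactly the unions of $A_X$ with a closed subset of the block, because $A_X$ is closed under predecessors and $B_X$ under successors. Thus the stable matchings of $I$ correspond one-to-one to the pairs consisting of an index $i$ and a closed subset of $Q_i$.

The same is true of the closed subsets $T$ of $Q$. For a unique $i$, the new elements in $T$ are $s_1,\dots,s_{i-1}$. Then $T$ contains all earlier blocks, avoids all later ones, and meets $Q_i$ in an arbitrary closed subset. With Lemma 1, this gives the bijection $\delta$. The bounds on size and time follow from $r\le2^{k(I)}$ and $|H|+1\le n^2$.

For costs, write $[\cdot]$ for an indicator. Put $y_0=1$, $y_r=0$ and $y_i=[s_i\in T]$ for $0<i<r$. Let $A_i$ be the set $A_X$ of block $i$, and let $R^{(i)}$ be the copy of $R$ in $Q_i$ when it exists. The set $S\subseteq H$ corresponding to $T$ satisfies
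$$[R\in S]=\sum_{i:\,R\in A_i}(y_{i-1}-y_i)+\sum_{i:\,R^{(i)}\text{ exists}}\bigl([R^{(i)}\in T]-y_i\bigr).$$
The cost of a roommate matching is half the cost of the symmetric matching of $\widehat I$. It is therefore an affine function of the $[R\in S]$, and hence of the $[q\in T]$. Finally, $[q\in T]$ indicates whether a particular couple of square $q$ is matched, so we can put its coefficient on that couple as a cost. □

In particular, a polynomial-time one-to-one reduction exists whenever $k(I)=O(\log n)$.

## 4 Limits of Simulating Roommate by Marriage

### 4.1 Hard Instances

All our lower bounds use one family of instances. A *term* over Boolean variables $x_1,\dots,x_k$ is a conjunction of literals on distinct variables. For a list $\mathcal T$ of terms, with repetitions allowed, let $\mathrm{val}(\mathcal T)$ be the largest number of terms satisfied by one assignment.

Let $H$ consist of the $2k$ literals and the entries of $\mathcal T$. Call $U\subseteq H$ *admissible* if it contains no two complementary literals and contains all the literals of each of its terms.

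**Lemma 4.** *From $\mathcal T$ we can construct in polynomial time a solvable roommate instance $I=I(\mathcal T)$ with $8k+4|\mathcal T|$ persons and $k(I)\le k$, whose stable matchings correspond one-to-one to the admissible sets $U$. For each $R\in H$, some fixed pair of persons is matched exactly when $R\in U$. Moreover,*
$$\mathrm{val}(\mathcal T)\le\log Z(I)\le \mathrm{val}(\mathcal T)+2k. \tag{1}$$

*Proof.* Let $P=H\cup\overline H$, where $\overline H$ is a disjoint copy of $H$. For each literal $u$ of a term $T$, draw the arcs $u\to T$ and $\overline T\to\overline u$. For each literal $u$, draw $\overline u\to\neg u$. This digraph is acyclic, and duality reverses its arcs.

No path leads from $H$ to $\overline H$. A path from $\overline R$ to $R\in H$ would require $R$ to contain two complementary literals. So no element is comparable with its dual.

For each $R\in H$, take a cycle of four persons, each having the next as first choice and the previous as last choice. Name two consecutive persons $p_R$ and $p_{\overline R}$. For each arc $R\to R'$ of $P$, let $p_{R'}$ and $p_{\overline R}$ list each other between their first and last choices. An arc and its dual give the same pair. Finally, complete all lists by appending the missing persons.

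In $\widehat I$, each cycle becomes two squares. For $R\in P$, let square $R$ be the one containing the man copy of $p_R$. It also contains the woman copy of $p_{\overline R}$, and we distinguish these two. Apart from the appended entries, $\widehat I$ is now exactly $J(P)$. By Lemma 1 its rotation POSET is $P$.

Exchanging the sexes exchanges squares $R$ and $\overline R$, so these are dual rotations and $P'=P$. The set $H$ is a half, and its only minimal prohibited pairs are the $\{x_i,\neg x_i\}$. Checking the arcs shows that $\sigma(U)$ is closed exactly when $U$ is admissible. The cycle of $R$ is matched in one way if $R\in U$ and in the other way if not.

An admissible set is a partial assignment together with any subset of the terms that it satisfies. Hence $2^{\mathrm{val}(\mathcal T)}\le Z(I)\le3^k\,2^{\mathrm{val}(\mathcal T)}$, which gives (1). □

### 4.2 One-to-One Reductions

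**Theorem 5.** *Unless P = NP, no polynomial-time algorithm maps every solvable roommate instance $I$ to a marriage instance $J$ with $Z(J)=Z(I)$.*

*Proof.* Let $G$ be a graph with $k$ vertices and independence number $\alpha$. For each vertex $v$, take $k$ copies of the term $x_v\wedge\bigwedge_{u\sim v}\neg x_u$. The vertices whose terms are satisfied form an independent set, and every independent set arises in this way. So $\mathrm{val}(\mathcal T)=k\alpha$, and $I=I(\mathcal T)$ satisfies $k\alpha\le\log Z(I)\le3k\alpha$ by (1).

Apply the supposed algorithm to $I$. The rotation POSET of $J$ has $N=k^{O(1)}$ elements. Its width $w$, the size of a largest antichain, is computable by bipartite matching.

Different subsets of an antichain generate different closed subsets, so $Z(J)\ge2^w$. By Dilworth's theorem the POSET is a union of $w$ chains, and a closed subset meets each in an initial segment, so $Z(J)\le(N+1)^w$. Therefore
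$$\frac{k\alpha}{\log(N+1)}\le w\le3k\alpha .$$
We have approximated $\alpha$ within a factor $O(\log k)$ in polynomial time. This is NP-hard even for the factor $k^{1-\varepsilon}$, for every fixed $\varepsilon>0$ [27]. □

### 4.3 Many-to-One Reductions

The reduction of [19] allows duplicates, so it is natural to ask how much they help. Say that an algorithm mapping solvable roommate instances $I$ to marriage instances $J$ has *error* $e(n)$ if
$$|\log Z(J)-\log Z(I)|\le e(n)$$
whenever the number $n$ of persons is large enough. Simulations in which every roommate matching has at most $2^{e(n)}$ preimages have error $e(n)$.

Error $O(n)$ is easy. We have $Z(\widehat I)\le2^{O(n)}$ [21], and $\widehat I$ becomes a simulation if we map all its asymmetric stable matchings to one fixed stable matching of $I$. To show that this is nearly the best possible, we replace the width by a finer estimate. The first inequality below uses the familiar device of revealing elements in random order, as in [25] and, for stable matchings, [24].

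**Lemma 6.** *Given a POSET with $N\ge2$ elements and $Z$ closed subsets, we can compute in polynomial time a number $\Phi$ with*
$$\log Z\le\Phi\le4\log Z\cdot\log\log(2N).$$

*Proof.* For a closed set $S$, let $D_S(x)=\{y\in S:y\ge x\}$ if $x\in S$, and $D_S(x)=\{y\notin S:y\le x\}$ if $x\notin S$. Put
$$\varphi(S)=\sum_x\frac1{|D_S(x)|},\qquad \Phi=\max_{S\text{ closed}}\varphi(S).$$
Given a permutation $\pi$ of the elements, call $x$ *free* for $S$ if it is the first member of $D_S(x)$ in $\pi$. For uniformly random $\pi$, the expected number of free elements is $\varphi(S)$.

*Lower bound.* Fix $\pi$, and encode $S$ by the bits $[x\in S]$ of its free elements, in order. A decoder scans $\pi$. An element $x$ is not free exactly when an earlier $y>x$ is in $S$ or an earlier $y<x$ is outside $S$, and in either case its bit is already known. Otherwise the decoder reads one bit. The code is thus prefix-free, so its average length is at least $\log Z$. Averaging over $\pi$ gives $\Phi\ge\log Z$.

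*Computation.* Let $E_x$ and $E'_x$ be the sets of successors and of predecessors of $x$ that come before it in $\pi$. For closed $S$, the indicator that $x$ is free equals
$$1-[S\cap E_x\ne\emptyset]-[E'_x\not\subseteq S].$$
Both bracketed functions are submodular in $S$. So $-\varphi$ is submodular on the lattice of closed subsets, and its values are easily computed rationals. Such a function can be minimized in polynomial time [13].

*Upper bound.* Fix $S$ and $0<p<1$, and write $d(x)=|D_S(x)|$. Let $V$ contain each element independently with probability $p$, and let $A$ be the set of elements of $S\cap V$ with no successor in $S\cap V$. Then $A$ is an antichain inside $V$. There are exactly $Z$ antichains, so
$$\mathbb E\,p^{-|A|}\le\sum_{B\text{ antichain}}\Pr[B\subseteq V]\,p^{-|B|}=Z .$$
By Jensen's inequality, $\mathbb E|A|\le\ln Z/\ln(1/p)$. Since $x\in S$ belongs to $A$ with probability $p(1-p)^{d(x)-1}$,
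$$\sum_{x\in S}(1-p)^{d(x)-1}\le\frac{\ln Z}{p\ln(1/p)} .$$

Integrate over $1/(2N)\le p\le1/2$. The right side gives $\ln Z\cdot\ln\log(2N)$. A summand with $d(x)=d$ gives $\bigl((1-\frac1{2N})^d-2^{-d}\bigr)/d$, which is at least $1/(4d)$. For $d=1$ this uses $N\ge2$, and for $2\le d\le N$ it uses $(1-\frac1{2N})^d\ge\frac12$.

The elements outside $S$ are handled in the same way in the reversed POSET. Hence $\varphi(S)\le8\ln Z\cdot\ln\log(2N)$, and $8(\ln2)^2<4$ finishes the proof. □

We next need hard instances with few persons. We use two known results.

First, by the PCP theorem in Dinur's form [8], there is a constant $0<\gamma<1$ with the following property. A 3-CNF formula with $s$ clauses can be converted in polynomial time into one with $m$ clauses, where $s\le m\le s\log^{O(1)}s$. If the input is satisfiable, so is the output. Otherwise every assignment violates at least $\gamma m$ clauses. We call the output a *gap formula*.

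Second, for some constant $\Delta\ge2$ and every $m$, we can construct in polynomial time a $\Delta$-regular expander multigraph on $m$ vertices with the following property [1, 16]. For every set of at most $(1-\gamma)m$ vertices, at most a fraction $(1-\gamma/2)^t$ of the walks with $t$ steps stay inside it.

**Lemma 7.** *There is a constant $a$ such that, given a gap formula with $m$ clauses and an integer $g\ge2$, we can construct in time polynomial in $m$ and $g$ a solvable roommate instance $I$ with $k(I)\le3m\le n\le mg^a$ and the following property. Let $J$ be any marriage instance, with $N$ rotations, such that*
$$|\log Z(J)-\log Z(I)|\le m\quad\text{and}\quad g>64\log\log(2N+4).$$
*Then, given $J$, satisfiability of the formula can be decided in time polynomial in $m$, $g$ and the size of $J$.*

*Proof.* Add unused variables so that there are exactly $3m$. Identify the clauses with the vertices of the expander, and let $t=O(\log g)$ be least with $(1-\gamma/2)^t\le1/g$. The number of walks with $t$ steps is $W=m\Delta^t\ge m2^t\ge mg$.

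For each walk, and each assignment to the variables of its clauses that satisfies all these clauses, put the corresponding term into $\mathcal T$. Then $|\mathcal T|\le8^{t+1}W$, so $I=I(\mathcal T)$ has the stated size.

An assignment satisfies one term of a walk if it satisfies all clauses on the walk, and none otherwise. If the formula is satisfiable, (1) gives $\log Z(I)\ge W$, so $\log Z(J)\ge W-m\ge W/2$. If it is not, (1) gives $\log Z(I)\le W/g+6m$, so $\log Z(J)\le8W/g$.

If $N\le1$ we know $Z(J)$ and are done. Otherwise apply Lemma 6 to the rotation POSET of $J$. In the first case $\Phi\ge W/2$, and in the second $\Phi\le32(W/g)\log\log(2N)<W/2$. □

**Theorem 8.** *There is an absolute constant $c$ such that, unless P = NP, no polynomial-time algorithm has error $n/(\log\log n)^c$.*

*Proof.* Put $c=2a+1$ and suppose that such an algorithm exists. Given a gap formula with $m$ clauses, apply Lemma 7 with $g=\lceil\log\log m\rceil^2$ and run the algorithm on $I$. For large $m$, the error is at most $mg^a/(\log\log m)^c\le m$. Also $N=m^{O(1)}$, so $g>64\log\log(2N+4)$ for large $m$. Thus satisfiability is decided in polynomial time. □

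The assumption in Theorem 8 is necessary. If P = NP, then $Z(I)$ can be approximated within a factor $\sqrt2$ in polynomial time [26]. A suitable number of disjoint squares then achieves error 1.

The same lemma also limits superpolynomial reductions.

**Corollary 9.** *Let $0<\varepsilon<1$. If an algorithm with error 1 runs in time $2^{k(I)^{1-\varepsilon}}n^{O(1)}$, or in time $2^{O(n^{1-\varepsilon})}$, then 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\varepsilon/2})}$.*

*Proof.* Pass to a gap formula and apply Lemma 7 with $g=\lceil\log m\rceil^2$. Then $k(I)\le n\le s\log^{O(1)}s$. In both cases the running time, and hence the size of $J$, is $2^{O(n^{1-\varepsilon})}$. So $\log\log(2N+4)=O(\log m)$, and the lemma applies for large $m$. □

We do not use the Exponential Time Hypothesis, in view of the recently announced subexponential algorithms for satisfiability discussed in [22]. We know of no algorithm for 3-SAT that saves a fixed power in the exponent.

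### 4.4 Cost-Preserving Reductions

We now allow unlimited running time and any number of duplicates, but require costs to be preserved. The idea is that certain pairs of roommate matchings cannot be recombined into other stable matchings. This forces their representatives to lie on a single chain, as they do under serialization.

For a graph $G$ on $\{1,\dots,k\}$, let $\mathcal T_G$ contain, for each edge $ij$, the four terms on $x_i$ and $x_j$. Call $C\subseteq\{0,1\}^k$ *$G$-connected* if, for any two distinct members, the coordinates on which they differ induce a connected subgraph of $G$.

**Lemma 10.** *If $C$ is $G$-connected, every cost-preserving simulation of $I(\mathcal T_G)$ has at least $|C|-1$ rotations.*

*Proof.* Identify the stable matchings of $I(\mathcal T_G)$ with admissible sets, and these with their indicator vectors. For $x\in C$, let $U_x$ consist of all literals and terms satisfied by $x$. We claim that for $x,y\in C$ and admissible $U,U'$,
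$$U+U'=U_x+U_y\quad\text{implies}\quad U\in\{U_x,U_y\}. \tag{2}$$

Together $U$ and $U'$ contain two literals of each variable, counted with multiplicity, so each contains exactly one. They therefore define assignments $u$ and $u'$. Where $x$ and $y$ agree, so do $u$ and $u'$, with the same value. Where they differ, one of $u,u'$ follows $x$ and the other follows $y$.

Let $ij$ be an edge such that $x$ and $y$ differ at both ends. The term of this edge satisfied by $x$ lies in $U$ or $U'$, and both its literals lie in the same set. So $u$ follows $x$ at $i$ if and only if it does so at $j$. By connectivity, $(u,u')$ is $(x,y)$ or $(y,x)$. In the first case $U\subseteq U_x$ and $U'\subseteq U_y$, and the equation forces equality. The second case is symmetric. This proves (2).

Let $(J,\delta)$ be a cost-preserving simulation. For a closed set $S$ of rotations of $J$, let $f(S)$ be the admissible set of $\delta(M_S)$. By Lemma 4, each coordinate of $f(S)$ is the cost of $\delta(M_S)$ under a cost function supported on one pair. It is therefore an affine function of the indicator vector of $S$, and so
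$$f(S\cap S')+f(S\cup S')=f(S)+f(S'). \tag{3}$$

For $x\in C$, the family $f^{-1}(U_x)$ is nonempty. By (2) and (3) with $y=x$, it is closed under intersection, so it has a least member $S_x$. For $x\ne y$, the same two statements show that $f(S_x\cap S_y)$ is $U_x$ or $U_y$. By minimality, $S_x\subseteq S_y$ or $S_y\subseteq S_x$. Thus the $|C|$ distinct sets $S_x$ form a chain, which requires at least $|C|-1$ rotations. □

**Theorem 11.** *(i) For every $k\ge1$ there is a solvable roommate instance $I$ with $8k^2$ persons and $k(I)\le k$, all of whose cost-preserving simulations have at least $2^k-1$ rotations.*

*(ii) For infinitely many $n$ there is a solvable roommate instance with $n$ persons, all of whose cost-preserving simulations have $2^{\Omega(n)}$ rotations.*

*Proof.* The instance $I(\mathcal T_G)$ has $8k+16|E(G)|$ persons. For (i), apply Lemma 10 to the complete graph and $C=\{0,1\}^k$.

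For (ii) we use low-density parity-check codes [11]. There are constants $\beta>0$ and $d$ such that, for infinitely many $k$, some linear code $C\subseteq\{0,1\}^k$ has dimension and minimum distance at least $\beta k$ and is defined by at most $k$ parity checks on at most $d$ coordinates each.

In $G$, join two coordinates if they share a check. Then add $O(k)$ edges so that every two disjoint sets of size at least $\beta k$ are joined by an edge. Such edges exist: $\lceil2k/\beta^2\rceil$ random pairs miss two given sets with probability at most $e^{-2k}$, and there are at most $3^k$ choices of the sets.

Two distinct codewords differ on the support of a nonzero codeword. Each check meets at most one component of the subgraph induced by this support. So every component is itself the support of a codeword and has size at least $\beta k$. Two components would be joined by an edge, so there is only one. Thus $C$ is $G$-connected. Since $n=O(k)$ and $|C|\ge2^{\beta k}$, Lemma 10 gives (ii). □

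Part (i) matches Theorem 3 up to a polynomial factor. Part (ii) is tight up to the constant in the exponent. Indeed, a chain of $Z(I)-1\le2^{O(n)}$ rotations always gives a one-to-one, cost-preserving simulation, because every function on the closed subsets of a chain is affine.

## 5 Final Remarks

Iwama and Miyazaki proposed the number of prohibited pairs as a measure of how far a roommate instance is from a marriage instance. Theorems 3 and 11 make this precise for cost-preserving reductions, whose worst-case size is $2^k$ up to polynomial factors. For arbitrary one-to-one reductions we have only the conditional bounds of Theorem 5 and Corollary 9, and we do not know whether the base 2 can be lowered.

Two further points are not settled here. A factor $(\log\log n)^{O(1)}$ separates Theorem 8 from the achievable error $O(n)$. Also, our arguments do not exclude a polynomial-time reduction that does not preserve costs and represents every roommate matching the same, very large, number of times. If that number were efficiently computable, such a reduction would make #BIS NP-hard to approximate [3, 4].

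## References

[1] N. Alon, U. Feige, A. Wigderson and D. Zuckerman. Derandomized graph products. *Computational Complexity* 5, 1995.

[2] D. Avis and H. R. Tiwary. Compact linear programs for 2SAT. arXiv:1702.06723.

[3] P. Chebolu, L. A. Goldberg and R. Martin. The complexity of approximately counting stable matchings. arXiv:1004.1836.

[4] P. Chebolu, L. A. Goldberg and R. Martin. The complexity of approximately counting stable roommate assignments. arXiv:1012.1237.

[5] C. T. Cheng and A. Lin. Stable roommates matchings, mirror posets, median graphs, and the local/global median phenomenon in stable matchings. *SIAM J. Discrete Math.* 25, 2011.

[6] C. T. Cheng and W. Rosenbaum. Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings. arXiv:2603.26943.

[7] B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica* 58, 2010.

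[8] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[9] T. Feder. A new fixed point approach for stable networks and stable marriages. *J. Comput. Syst. Sci.* 45, 1992.

[10] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 1962.

[11] R. G. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.

[12] M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. arXiv:1604.07062.

[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 10. Springer, 1988.

[14] J. Guo, J. Gramm, F. Hüffner, R. Niedermeier and S. Wernicke. Compression-based fixed-parameter algorithms for feedback vertex set and edge bipartization. *J. Comput. Syst. Sci.* 72, 2006.

[15] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms.* MIT Press, 1989.

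[16] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[17] R. W. Irving. An efficient algorithm for the "stable roommates" problem. *J. Algorithms* 6, 1985.

[18] R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM J. Comput.* 15, 1986.

[19] K. Iwama and S. Miyazaki. Marriage and roommate. arXiv:2305.12841.

[20] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53, 2015.

[21] A. R. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. arXiv:1711.01032.

[22] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

[23] I. Narang. Separations between #BIS and #IS. arXiv:2610.38164.

[24] C. Palmer and D. Pálvölgyi. At most $3.55^n$ stable matchings. arXiv:2011.00915.

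[25] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *Proc. FOCS*, 1997.

[26] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.

[27] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.
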